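# The Value of Traffic Foresight in gNodeB Sleep Control: A Tight e/(e−1) Bound for I.I.D. Traffic and Affine Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Shao, Cao and Lu model the sleep control of $M$ gNodeBs (gNBs), at most $K$ of which may be off, as a Markov decision process (MDP). Its traffic is independent across cells and i.i.d. over time. This paper determines how far their policies can be improved when the cost is a non-negative affine function of power.

We construct an efficiently computable causal policy whose average cost, up to an arbitrarily small error, is at most $e/(e-1)\approx1.582$ times that of a controller knowing all future traffic states. This holds for every $M$ and $K$ and for arbitrary cell-dependent traffic distributions with finite means. The constant is best possible when $K=M$, and it fails for quadratic cost. For linear cost, mixed Poisson arrivals and $K=M$, we find the exact worst-case saving from foresight. It is about $7.8\%$ under the timing parameters of Shen et al.

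Their index policy, in contrast, can be improved by an unbounded factor. For linear cost, its worst-case ratio to the optimal policy is $\Theta(M)$. With heterogeneous cells and a very large switching cost, it can consume order $M$ times the energy of never sleeping.

## I. Introduction

### A. Background

A lightly loaded gNB can hand its users to an always-on macro station and go to sleep. This saves static power, but the offloaded users cost more to serve and waking up costs energy. Shen et al. [1] formulate this trade-off for a cluster of cells. They show that a dual-threshold rule is optimal for one cell, and they derive an index policy for the cluster by Whittle's method [2]. The index policy is nearly optimal in their simulations, where performance is measured against a lower bound $L_B$ that ignores switching.

There are two ways to improve on this work. One can look for a better policy with the same information, or give the controller a traffic forecast, as in [3]. We quantify both.

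### B. Prior arts

On-off control with arbitrary inputs is a metrical task system [4]. Lu et al. [5] give a deterministic 3-competitive algorithm for a generator with a start-up cost. For a pool of identical servers, Albers and Quedenfeld [6] show that the best ratios are 3 for deterministic and 2 for randomized algorithms. Applied cell by cell, their result bounds the value of foresight by a factor of 2 when $K=M$. It does not address distinct cells coupled by a sleep limit.

The constant $e/(e-1)$ is classical in the rent-or-buy problem [7]. That problem corresponds to a single cell that is either idle or forced to be on, and our tight example adapts its exponential idle periods. In [1], traffic takes many levels and waking up is optional, so there are no idle periods to analyze separately. Comparison with a clairvoyant under a known distribution is the subject of prophet inequalities [8], [9] and information relaxations [10]. We know of no earlier sharp bound of this kind for on-off control with general i.i.d. costs, even for one cell.

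Index policies are asymptotically optimal under a global stability condition [11]. They are generally not optimal under switching costs [12], and Whittle's policy can be arbitrarily poor for other restless bandits [13]. Guha et al. [14] give a 2-approximation for the reward of monotone bandits with switching costs. These results do not determine the energy ratio in the model of [1].

Our proofs borrow three tools: the clipped cumulative cost difference of [5], the pricing of the constraint in [2], and a standard correlation-gap estimate (see [15]).

### C. Contributions

Let $C^*$ and $C^{\rm cl}$ be the optimal causal and clairvoyant costs. For independent cells with i.i.d. traffic and common static power, we prove the following.

1. For non-negative affine costs, $C^*\le\frac{e}{e-1}C^{\rm cl}$ for all $M$ and $K$ (Theorem 7). The proof gives an explicit deterministic policy. The constant is tight for $K=M$, and as $K/M\to1$ (Proposition 9).
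2. For linear cost, mixed Poisson arrivals and $K=M$, the supremum of the relative saving from foresight is $u/e$. Here $u<1/2$ depends only on the segment length and the mean service time (Theorem 8 and Proposition 9).
3. For linear cost and mixed Poisson arrivals, the index policy costs at most $(M+2)C^*$. For even $M$ and $K=M-1$, it can cost at least $(uM/5)C^*$ (Theorem 12).

The main new ingredient is a sharp bound for a finite buffer. If its i.i.d. increments have mean zero and lie in an interval no longer than the buffer, then at most a fraction $1/e$ of the inflow overflows. A second argument shows that enforcing the sleep limit does not increase the resulting constant.

Section II gives the model. Section III treats one cell, Section IV the cluster, and Section V the index policy. Section VI concludes.

**Notations:** We write $x^\pm=\max\{\pm x,0\}$, $[x]_a^b=\min\{b,\max\{a,x\}\}$, $\rho=e/(e-1)$ and $k=M-K$.

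## II. System Model

### A. Problem formulation

In segment $t\ge1$, gNB $m$ is ON ($a_m^t=1$) or OFF ($a_m^t=0$), subject to $\sum_m a_m^t\ge k$. All gNBs are ON at $t=0$.

**Definition 1 (Traffic and immediate cost).** The cost of cell $m$ in segment $t$ is
$$B_m^t+Pa_m^t+Y_m^t(1-a_m^t)+s(a_m^t-a_m^{t-1})^+, \tag{1}$$
where $P,s\ge0$. The traffic pairs $(B_m^t,Y_m^t)$ are non-negative, integrable, and independent over all $(m,t)$. Their distribution may depend on $m$ but not on $t$. We put $\overline B=\sum_m\mathbb EB_m^t$.

**Definition 2 (Causal and clairvoyant policies).** A causal policy chooses the actions of segment $t$ from the traffic of segments $1,\dots,t$. A clairvoyant policy may use the whole traffic sequence. Both may randomize. The average cost of a policy is the upper limit, as $T\to\infty$, of its expected cost over $T$ segments divided by $T$. The infima over the two classes are $C^*$ and $C^{\rm cl}$.

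Both classes are charged the same cost (1).

### B. Mixed Poisson arrivals and power consumption

In the MDP of [1], the anticipated load is $N_m^t=\widetilde n_m^t+\overline\lambda_mT_s$. Here $T_s$ is the segment length and $\overline\lambda_m=\sum_jp_{m,j}\lambda_j$, which we assume positive. With probability $p_{m,j}$, the number $\widetilde n_m^t$ of residual users is Poisson with mean $\kappa_m\lambda_jT_s$, where
$$\kappa_m=\frac{1-e^{-\mu_mT_s}}{\mu_mT_s}<1$$
and $1/\mu_m$ is the mean service time.

An ON cell uses power $\mathcal P_{\rm static}+\mathcal P_dN_m^t$, plus $\mathcal P_{\rm switch}$ if it has just woken. An OFF cell uses $\mathcal P_eN_m^t$, where $\mathcal P_e>\mathcal P_d\ge0$. The cost is a non-decreasing function $f$ of the power. We call this the *Poisson model*.

For the linear cost $f(x)=x$, it has the form (1) with
$$B=\mathcal P_dN,\quad Y=(\mathcal P_e-\mathcal P_d)N,\quad P=\mathcal P_{\rm static},\quad s=\mathcal P_{\rm switch}.$$

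Non-negative affine costs $f(x)=x-x_0$ also fit. With $N_0=\min_m\overline\lambda_mT_s$, take $B=\mathcal P_d(N-N_0)$, $P=\mathcal P_{\rm static}+\mathcal P_dN_0-x_0$ and $Y=\mathcal P_eN-x_0-B$. In this notation the lower bound of [1] is
$$L_B=\overline B+\sum_m\mathbb E\min\{Y_m,P\}.$$

**Definition 3 (Traffic floor).** The traffic has floor $\theta\in[0,1]$ if $Y_m\ge\theta\,\mathbb EY_m$ almost surely for every $m$. We put $u=1-\theta$.

Every instance has floor 0. The Poisson model with linear cost has floor $\theta=1/(1+\kappa)$, where $\kappa=\max_m\kappa_m$.

Our examples use a common $\mu_m=\mu$ and the following cells. Take $f(x)=x$ and $\mathcal P_d=0$. An *$(\eta,\alpha)$-cell* has arrival rate $\theta\eta/(\alpha\mathcal P_eT_s)$ with probability $\alpha$, and rate 0 otherwise. Then
$$Y=\theta\eta+\frac{u\eta}{\alpha}IZ, \tag{2}$$
where $I$ is Bernoulli$(\alpha)$ and $Z$ is an independent Poisson variable divided by its mean. The cell is *busy* if $I=1$ and *idle* otherwise. As $\mathcal P_e\to0$, we have $\mathbb E|Z-1|^d\to0$ for every $d\ge1$.

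## III. The Decoupled Problem

### A. The optimal causal policy

Consider one cell and omit its subscript. As in [1], charge a price $\epsilon$ for being OFF, and put $\tau=P-\epsilon$. After subtracting $B^t+\epsilon$, the cost is
$$c^t=\tau a^t+Y^t(1-a^t)+s(a^t-a^{t-1})^+.$$
With $X^t=Y^t-\tau$, we have $c^t=\min\{Y^t,\tau\}+D^t$, where
$$D^t=(1-a^t)(X^t)^++a^t(X^t)^-+s(a^t-a^{t-1})^+.$$

Choose $w\in[0,s]$ such that
$$\xi^t=[X^t]_{-w}^{\,s-w}\quad\text{has mean zero}. \tag{3}$$
This is possible because the mean is continuous in $w$, non-negative at $w=0$ and non-positive at $w=s$. Define
$$b=\mathbb E\min\{Y,\tau\},\qquad g=\mathbb E\xi^+=\mathbb E\xi^-,\qquad \ell=b+(1-1/e)g.$$

**Lemma 1 (Cost of the dual-threshold rule).** For all actions,
$$D^t\ge(1-a^{t-1})(\xi^t)^++a^{t-1}(\xi^t)^-+w(a^t-a^{t-1}). \tag{4}$$
Equality holds for the rule that chooses ON if $X^t>s(1-a^{t-1})-w$ and OFF if $X^t<s(1-a^{t-1})-w$, with either action at a tie. This rule is optimal among causal policies, and its average cost is $b+g$.

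*Proof.* Minimize $D^t-w(a^t-a^{t-1})$ over $a^t$.

If $a^{t-1}=0$, the actions OFF and ON give $(X^t)^+$ and $(X^t)^-+s-w$. The minimum is $(\xi^t)^+$. If $a^{t-1}=1$, they give $(X^t)^++w$ and $(X^t)^-$. The minimum is $(\xi^t)^-$. In both cases the stated rule attains the minimum.

Under a causal policy, $a^{t-1}$ is independent of $\xi^t$. The first two terms on the right of (4) therefore have total mean $g$, and the last term telescopes. ∎

In particular, $b+g$ is non-decreasing in $\tau$. So are $b$ and $\ell=b/e+(1-1/e)(b+g)$.

### B. A lower bound for clairvoyant policies

For $0<w<s$, let
$$\Lambda(z)=\Big(1-\frac{z^+}{s-w}-\frac{z^-}{w}\Big)^+$$
be the tent function with support $[-w,s-w]$ and peak $\Lambda(0)=1$.

**Lemma 2.** There is a probability measure $\nu$ on $[0,s]$ such that $\int\Lambda(y-x)\,\nu(dy)\le1/e$ for every real $x$.

*Proof.* The measure is constructed in Appendix A. ∎

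**Proposition 3 (Clairvoyant cost of one cell).** Every action sequence, however it depends on the traffic, satisfies
$$\mathbb E\sum_{t=1}^Tc^t\ge T\ell-s.$$

*Proof.* If $g=0$, this follows from $D^t\ge0$. Otherwise $0<w<s$. Consider a buffer with content
$$W^0=s,\qquad W^t=[W^{t-1}+\xi^t]_0^s,$$
and put $\Delta^t=W^t-W^{t-1}$. Since $(\Delta^t)^\pm\le(X^t)^\pm$,
$$D^t\ge(\Delta^t)^+-a^t\Delta^t+s(a^t-a^{t-1})^+.$$
Summation by parts gives
$$-\sum_{t=1}^Ta^t\Delta^t=a^T(s-W^T)-\sum_{t=1}^T(s-W^{t-1})(a^t-a^{t-1})\ge-s\sum_{t=1}^T(a^t-a^{t-1})^+.$$
Let $O^t=(W^{t-1}+\xi^t-s)^+$ be the overflow. On every sample path we obtain
$$\sum_{t=1}^TD^t\ge\sum_{t=1}^T(\Delta^t)^+=\sum_{t=1}^T\big((\xi^t)^+-O^t\big). \tag{5}$$

It remains to bound the overflow. With $\nu$ from Lemma 2, let $H(x)=\int(x-y)^+\nu(dy)$. This function vanishes on $(-\infty,0]$ and has slope 1 on $[s,\infty)$. Hence
$$O^t=H(W^{t-1}+\xi^t)-H(W^t). \tag{6}$$

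Define $G(z)=\mathbb E(\xi-z)^+-z^-$, so that $G(0)=g$. On $[0,\infty)$, $G$ is convex, and it vanishes for $z\ge s-w$. On $(-\infty,0]$, (3) gives $G(z)=\mathbb E(z-\xi)^+$, which is convex and vanishes for $z\le-w$. Thus $G\le g\Lambda$, and for every $x$,
$$\mathbb EH(x+\xi)-H(x)=\int G(y-x)\,\nu(dy)\le g/e.$$

Since $W^{t-1}$ is independent of $\xi^t$, summing (6) gives
$$\mathbb E\sum_{t=1}^TO^t\le Tg/e+H(s)\le Tg/e+s.$$
Substitute this into (5) and add $Tb$. ∎

**Theorem 4 (Lower bound for the cluster).** For every $\epsilon\in[0,P]$,
$$C^{\rm cl}\ge L(\epsilon)\triangleq\overline B+\epsilon k+\sum_m\ell_m(\epsilon).$$
If $K=M$, then $C^*-C^{\rm cl}\le(C^*-L_B)/e$.

*Proof.* The cost of a segment is $\sum_m(B_m^t+c_m^t+\epsilon a_m^t)$, and $\sum_ma_m^t\ge k$. Apply Proposition 3 to each cell.

For $K=M$, take $\epsilon=0$. Lemma 1 gives $C^*=L_B+\sum_mg_m$, and $L(0)=C^*-\sum_mg_m/e$. ∎

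Thus, without a sleep limit, at least $63\%$ of the gap between the optimal policy and $L_B$ remains under perfect forecasts.

## IV. The Pinned Threshold Policy

Independent threshold rules may leave fewer than $k$ gNBs ON, and repairing this costs energy. We show that each cell has enough slack in Proposition 3 either to pay its share of the repair or to stay ON permanently.

### A. Plans and their execution

**Definition 4 (Plan).** A plan for a cell is either *pinned*, meaning always ON, or a *threshold plan*, meaning the rule of Lemma 1 at some price in $[0,P]$. A threshold plan starts ON and keeps its state at ties. A plan has three parameters:

- its *mass* $x$, the limiting probability of being ON;
- its average cost $h$ under (1), excluding $B$;
- its *charge* $\chi$, which is 0 for a pinned plan and $x$ for a threshold plan.

A *profile* assigns one plan to every cell.

A pinned plan has $x=1$ and $h=P$. For a threshold plan, put $p=\Pr(X>s-w)$ and $q=\Pr(X<-w)$. Then
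$$\Pr(a^t=1)=p+(1-p-q)\Pr(a^{t-1}=1).$$
So $x=p/(p+q)$ if $q>0$, and $x=1$ otherwise. By Lemma 1, $h=b+g+\epsilon x$.

To execute a profile, simulate its plans separately and let $V^t$ be the set of cells that they have ON. The actual ON set $A^t$ consists of $V^t$ together with $(k-|V^t|)^+$ cells from $A^{t-1}\setminus V^t$. Such cells exist because $|A^{t-1}|\ge k$.

**Lemma 5 (Cost of a profile).** Let $J$ be a sum of independent Bernoulli$(x_m)$ variables. The execution of the profile has average cost at most
$$U=\overline B+\sum_mh_m+P\,\mathbb E(k-J)^+. \tag{7}$$
Moreover, any sum $J'$ of independent Bernoulli variables satisfies
$$\mathbb E(j-J')^+\le j/e\quad\text{for integers }0\le j\le\mathbb EJ'. \tag{8}$$

*Proof.* We have $A^t\setminus A^{t-1}\subseteq V^t\setminus V^{t-1}$, so execution adds no wake-ups. Each cell in $A^t\setminus V^t$ adds at most $P$ to the cost. The simulated cells are independent, so $|V^t|$ converges in distribution to $J$. This proves (7).

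For (8) with $j\ge1$, put each success into one of $j$ bins uniformly at random. At least $(j-J')^+$ bins are empty. Each bin is empty with probability at most $e^{-\mathbb EJ'/j}\le1/e$. ∎

Call a plan *admissible at price $\epsilon$* if
$$h-\epsilon x+\tau\chi/2\le\rho\,\ell(\epsilon). \tag{9}$$

**Lemma 6 (Existence of an admissible plan).** For every cell and every $\epsilon\in[0,P]$, the pinned plan or the threshold plan at price $\epsilon$ is admissible at $\epsilon$.

*Proof.* Put $\Gamma=\tau-b-g=\mathbb E(X^--w)^+$. The left side of (9) is $b+g+\Gamma$ for the pinned plan and $b+g+\tau x/2$ for the threshold plan. The right side is $b+g+b/(e-1)$. It therefore suffices to show
$$b\ge(e-1)\min\{\Gamma,\tau x/2\}.$$

We may assume $\Gamma>0$. Since $X^-\le\tau$, we then have $q>0$, $w<\tau$ and $\Gamma\le q(\tau-w)$.

The variable $\min\{Y,\tau\}$ equals $\tau$ when $X>s-w$, and it is at least $\tau-w$ when $-w\le X\le s-w$. With $r=p+q$, this yields
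$$b\ge p\tau+(1-r)(\tau-w)\ge r\tau x+\frac{1-r}{r}\Gamma\ge\Big(2r+\frac1r-1\Big)\min\{\Gamma,\tau x/2\}.$$
Finally, $2r+1/r\ge2\sqrt2>e$. ∎

### B. The policy and its performance

Let $\mathcal Q(\epsilon)$ be the profile that pins each cell whose pinned plan is admissible at $\epsilon$, and gives every other cell its threshold plan at $\epsilon$. All its plans are admissible at $\epsilon$, and $\mathcal Q(P)$ pins every cell.

**Algorithm 1 (Pinned threshold policy with tolerance $\delta>0$).**

1. If $\mathcal Q(0)$ has total mass at least $k$, execute it.
2. Otherwise, use bisection to find $\epsilon<\epsilon'\le\epsilon+\delta/(2M)$ such that $\mathcal Q(\epsilon)$ has total mass below $k$ and $\mathcal Q(\epsilon')$ has total mass at least $k$.
3. Change $\mathcal Q(\epsilon)$ into $\mathcal Q(\epsilon')$ one cell at a time. Find consecutive profiles $\mathcal Q_0,\mathcal Q_1$ with total masses $\sigma_0<k\le\sigma_1$.
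4. Execute whichever of the two has the smaller value of $U$.

The algorithm solves the monotone scalar equation (3) $O(M\log(2+MP/\delta))$ times. Evaluating (7) by convolution takes $O(M^2)$ operations, and execution takes $O(M)$ operations per segment.

**Theorem 7 (Value of foresight).** Under Definition 1, for all $0\le K\le M$, Algorithm 1 has average cost at most $\rho\,C^{\rm cl}+\delta$. Consequently,
$$C^{\rm cl}\ge(1-1/e)\,C^*.$$

*Proof.* Suppose the algorithm stops in Step 1. If at least $k$ cells are pinned, then $\mathbb E(k-J)^+=0$. Otherwise, apply (8) to the unpinned cells. In both cases $\mathbb E(k-J)^+\le\sum_m\chi_m/e$. Then (9) gives $U\le\rho L(0)$, and Theorem 4 applies.

Now suppose it reaches Step 4, and put $\tau=P-\epsilon$. Since $\ell_m(\epsilon')\le\ell_m(\epsilon)$, every plan in $\mathcal Q_0$ or $\mathcal Q_1$ satisfies (9) at $\epsilon$ up to an error of $\frac32(\epsilon'-\epsilon)\le\delta/M$. Let $\chi^{(i)}$ be the total charge of $\mathcal Q_i$, and $J_i$ its Bernoulli sum. Summing (9) and using $\rho\ge3/2$ gives
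$$U_i\le\rho L(\epsilon)+\delta+R_i,$$
where
$$R_i=\epsilon(\sigma_i-k)+P\,\mathbb E(k-J_i)^+-\frac{\tau\chi^{(i)}+\epsilon k}{2}.$$
By Theorem 4, it suffices to show $\min\{R_0,R_1\}\le0$.

Let a bar denote the weighted average over $i=0,1$ for which $\overline\sigma=k$. The two profiles differ in one cell, which we call *special*. It is not pinned in $\mathcal Q_0$, because its mass increases. Write the number of cells pinned in $\mathcal Q_0$ as $k-j$. Since $\sigma_0<k$, we have $1\le j\le k$.

Only one Bernoulli parameter differs between $J_0$ and $J_1$. Their mixture is therefore $k-j$ plus a sum of independent Bernoulli variables with mean $j$. By (8),
$$\overline R\le\frac{Pj}{e}-\frac{\tau\overline\chi+\epsilon j}{2}. \tag{10}$$

If the special cell is not pinned in $\mathcal Q_1$, then $\overline\chi=j$, and (10) gives $\overline R\le0$.

Otherwise, put $\phi=\sigma_1-k\in[0,1)$. The unpinned cells of $\mathcal Q_1$ have total mass $j-1+\phi$, so
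$$\overline\chi\ge\chi^{(1)}=j-1+\phi.$$
Two cases remain.

*Case 1: $\tau\le P/2$ and $\phi\ge1/2$.* By (10),
$$\overline R\le Pj\Big(\frac1e-\frac12\Big)+\frac{\tau(1-\phi)}2\le P\Big(\frac1e-\frac38\Big)\le0.$$

*Case 2: $\tau>P/2$ or $\phi<1/2$.* Applying (8) to the unpinned cells of $\mathcal Q_1$ gives
$$R_1\le\epsilon\phi+\frac{P(j-1)}e-\frac{\tau(j-1+\phi)+\epsilon j}2\le\epsilon\phi-\frac{\tau\phi+\epsilon}2.$$
The last expression is non-positive if $\phi<1/2$. It is also non-positive if $\tau>P/2$, since then $\tau>\epsilon$. ∎

A traffic floor gives a smaller constant.

**Theorem 8 (Value of foresight with a floor).** If the traffic has floor $\theta=1-u$, then
$$C^*\le\frac{C^{\rm cl}}{1-u/e}+\frac P2\sqrt{\frac{K(M-K)}M}.$$
The last term vanishes for $K=M$. For $k\ge1$ it is at most $C^{\rm cl}/(2\sqrt k)$.

*Proof.* Always OFF and always ON have decoupled costs $\mathbb EY$ and $\tau$. Hence, at every price in $[0,P]$,
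$$b\ge\theta\min\{\mathbb EY,\tau\}\ge\theta(b+g).$$
It follows that $\ell\ge(1-u/e)(b+g)$.

Run Algorithm 1 with threshold plans only. At price $P$ they all have mass 1, so the bisection is valid. Averaging the two final profiles as above gives
$$C^*\le\overline B+\epsilon k+\sum_m(b_m+g_m)+\delta+P\,\mathbb E(k-J)^+,$$
where $J$ is a sum of $M$ independent Bernoulli variables with mean $k$. If the algorithm stops in Step 1, the same bound holds with $\epsilon=0$, because lowering the masses to total $k$ can only increase the last term.

The first three terms sum to at most $L(\epsilon)/(1-u/e)$. Also,
$$\mathbb E(k-J)^+=\tfrac12\mathbb E|k-J|\le\tfrac12\sqrt{\operatorname{Var}J}\le\tfrac12\sqrt{k(1-k/M)}.$$
Apply Theorem 4 and let $\delta\to0$. The final claim follows from $C^{\rm cl}\ge Pk$. ∎

The simulations in [1] use $T_s=1800$ s and $1/\mu=500$ s, which give $\kappa\approx0.270$ and $u/e\approx0.078$. With linear cost and $K=M$, foresight therefore saves less than $7.9\%$, for all arrival mixtures and power parameters.

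### C. Tightness

**Proposition 9 (The constants are tight).** Fix $M$, $K$, $T_s$, a common $\mu$, and $\delta>0$. There are instances of the Poisson model with identical cells such that

1. for $f(x)=x$, we have $C^{\rm cl}/C^*\le1-uK/(eM)+\delta$;
2. for a non-negative cost $f(x)=x-x_0$, we have $C^{\rm cl}/C^*\le1-K/(eM)+\delta$.

*Proof.* Use $(1,1/n)$-cells with $P=1$ and $s=un$. Replacing $Z$ by 1 in (2) changes the average cost of any action sequence by at most $Mu\,\mathbb E|Z-1|$. A randomized policy for either instance can simulate the other instance under this coupling. Both optimal costs thus converge as $\mathcal P_e\to0$, and we may take $Z=1$.

At price 0, $X$ equals $u(n-1)$ with probability $1/n$ and $-u$ otherwise. So (3) holds with $w=u$, and $b+g=1$. Lemma 1 and the always-ON policy give $C^*=M$.

A clairvoyant policy can pin $k$ cells. It keeps each other cell ON in its busy segments and throughout every idle run of length at most $n$. Beyond a cost of $\theta$ per segment, a busy segment costs $u$. An idle run of length $n'$ costs $u\min\{n',n\}$, including the wake-up.

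The idle run after a busy segment has length at least $i$ with probability $(1-1/n)^i$. The average cost of such a cell is therefore
$$\theta+\frac un\sum_{i=0}^n(1-1/n)^i=1-u(1-1/n)^{n+1}\longrightarrow1-u/e.$$
This proves the first claim. Taking $x_0=\theta$ subtracts $M\theta$ from both optimal costs and proves the second. ∎

Some restriction on $f$ is necessary. With a convex cost, a clairvoyant gains by waking up one segment before a burst.

**Proposition 10 (Convex costs).** In the Poisson model with $f(x)=x^d$, $d>1$, and $M=K=1$, the supremum of $C^*/C^{\rm cl}$ is at least $2^{d-1}$.

*Proof.* The example is given in Appendix B. ∎

In particular, Theorem 7 does not extend to the quadratic cost used in [1].

## V. The Index Policy

This section concerns the Poisson model with $f(x)=x$ and $s>0$. The index of a state is the price at which both actions are optimal in the decoupled problem. Among the $K$ cells with the largest indices, the policy of [1] turns OFF those whose index is non-negative. We write $C_{\rm ind}$ for its average cost, with ties broken arbitrarily.

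### A. The index in closed form

Define $\psi_m(z)=\mathbb E[Y_m]_z^{z+s}$. This function is 1-Lipschitz and satisfies $\psi_m(z)\ge z$. It is strictly increasing because $Y_m$ is unbounded.

**Proposition 11 (Closed form of the index).** The index of cell $m$ in segment $t$ is $P-\omega_m^t$, where the *score* $\omega_m^t$ is
$$\omega_m^t=\psi_m\big(Y_m^t-s(1-a_m^{t-1})\big).$$
The ON set of the index policy thus consists of the $k$ cells with the highest scores and all cells with score above $P$.

*Proof.* In the decoupled Bellman equation, let $w$ be the expected relative value after OFF minus that after ON. At traffic $X$, the relative values of the OFF and ON states differ by
$$\min\{s,X+w\}-\min\{0,X+w\}=[X+w]_0^s.$$
Taking expectations gives (3), or equivalently $\psi(\tau-w)=\tau$. The two actions tie exactly when $Y-s(1-a^{t-1})=\tau-w$. Applying $\psi$ turns this condition into $\omega=\tau=P-\epsilon$. ∎

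### B. Worst-case performance

The index assumes that a cell faces a constant price. It therefore overlooks that a burst in one cell can set off a long sequence of wake-ups in others.

**Theorem 12 (Worst case of the index policy).** In the Poisson model with linear cost and $s>0$:

1. Every instance satisfies $C_{\rm ind}\le(M+2)C^*$.
2. Fix $T_s$ and a common $\mu$. For every even $M$ and $K=M-1$, there is an instance in which never sleeping costs $M$, while $C_{\rm ind}\ge uM^2/5$.

*Proof.* Part 1 is proved in Appendix C. For Part 2, let $M=2n$ and $P=1$, and fix
$$\max\{\theta,0.9\}<\eta_0<\eta_1<\dots<\eta_n<1.$$
For small $\delta>0$, let *ladder cell* $i$ be an $(\eta_i,\delta^i)$-cell, for $i=1,\dots,n$. Add $n$ *trigger cells* of type $(\eta_0,\alpha_0)$, where $\alpha_0=\delta^{n+1}$. Set $s=u\eta_0/\alpha_0-1$.

First take $Z=1$ in (2). For small $\delta$, we have $u\eta_i/\delta^i\le s$ for all $i\geq 1$, and $\eta_0-\alpha_0>\theta$. Proposition 11 then gives the following scores, where ON and OFF refer to the preceding segment.

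| Cell | Idle, OFF | Idle, ON | Busy, OFF | Busy, ON |
|---|---|---|---|---|
| Trigger | $\theta\eta_0$ | $\eta_0-\alpha_0$ | $>1$ | $>1$ |
| Ladder $i$ | $\theta\eta_i$ | $\eta_i$ | $\eta_i$ | $\ge\eta_i$ |

Let $T_0=\lceil\delta^{-n-1/2}\rceil$. Given $t$, let $t_i$ be the first segment after $t$ in which ladder cell $i$ is busy. Call $t$ *good* if:

- (a) exactly one cell is busy at $t$, and it is a trigger;
- (b) no trigger is busy in $(t,t+T_0]$;
- (c) $t_1<\dots<t_n\le t+T_0$, and $i$ is the only busy ladder cell at $t_i$, for every $i$.

These three events are independent. As $\delta\to0$, (a) has probability $n\alpha_0(1-o(1))$, and (b) fails with probability at most $nT_0\alpha_0=o(1)$.

For (c), we have $\Pr(t_{i+1}\le t_i)\le\delta$ and $\Pr(t_n>t+T_0)\le\exp(-\delta^{-1/2})$. Another ladder cell is busy at $t_i$ with probability at most $n\delta$. Hence $t$ is good with probability $n\alpha_0(1-o(1))$.

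At a good $t$, the busy trigger is the only ON cell, whatever the previous state. It remains so until $t_1$, when ladder cell 1 replaces it. While ladder cell $i$ is ON, its score is at least $\eta_i$, and all other scores are smaller until $t_{i+1}$. At that time cell $i+1$ replaces it.

Each good $t$ is therefore followed by $n$ wake-ups in $(t,t+T_0]$. By (b), these intervals are disjoint. Thus
$$C_{\rm ind}\ge s\,n^2\alpha_0(1-o(1))=u\eta_0\frac{M^2}4(1-o(1)).$$
Since $\eta_0>0.9$, we can fix $\delta$ so that this lower bound exceeds $uM^2/5$.

Finally, restore the Poisson factors and let $\mathcal P_e\to0$. The functions $\psi_m$ converge uniformly, and the finitely many factors $Z$ in $[t,t+T_0]$ converge to 1 in probability. Every score comparison used above is strict. So, conditionally on $t$ being good, the same $n$ wake-ups occur with probability tending to 1, uniformly in the previous state. The bound therefore holds for small $\mathcal P_e$.

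Since $\mathcal P_d=0$, never sleeping costs exactly $M$. ∎

The example uses widely separated burst rates and a switching cost that is at least exponential in $M$. It does not conflict with the simulations in [1], but it rules out a constant-factor guarantee for the index policy.

## VI. Conclusion

For independent cells with i.i.d. traffic and non-negative affine costs, perfect knowledge of future traffic states improves on the optimal policy by a factor of at most $e/(e-1)$. This constant cannot be lowered. Dual-threshold rules attain it, up to an arbitrarily small error, once some cells are pinned and sleep is postponed whenever too few gNBs would remain ON. The index policy has worst-case ratio $\Theta(M)$ for linear cost.

Two refinements remain open. We have not determined the best constant when $K/M$ is bounded away from 1, and we do not know whether the additive term in Theorem 8 is needed.

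## Appendix A: Proof of Lemma 2

By scaling and reflection, assume $s=1$ and $w\le1/2$. Put
$$n=\lfloor1/w\rfloor\ge2,\qquad\phi=1/w-n,\qquad\gamma=\frac w{1-w}\le1,\qquad S=(1+\gamma)^{n-1}.$$
Place mass $v_j$ at $y_j=1-jw$ for $0\le j\le n$, and mass $v_*$ at 0, where
$$v_0=1,\qquad v_j=\gamma(1+\gamma)^{j-1}\quad(1\le j<n),$$
$$v_n=\frac{\gamma S\phi}{1+\gamma-\gamma\phi},\qquad v_*=\gamma S(1+\phi)-\gamma-(1-\gamma\phi)v_n.$$
Since $0\le v_n\le\gamma S\phi$, we have $v_*\ge\gamma(S-1)\ge0$.

Let $F(x)$ be the integral of $\Lambda(y-x)$ against this measure, and let $\Sigma$ be its total mass. We show $F\le1$ and $\Sigma\ge e$. Dividing the measure by $\Sigma$ then proves the lemma.

*The bound $F\le1$.* The function $F$ is continuous, piecewise linear and compactly supported, and its slope can decrease only at an atom. It therefore suffices to check the atoms. For $j<n$, geometric summation gives
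$$\sum_{i\le j}v_i=(1+\gamma)^j,\qquad\sum_{i\le j}v_i\big(1-\gamma(j-i)\big)=1. \tag{11}$$
Atoms to the left of $y_j$ are at distance at least $w$ and contribute nothing to $F(y_j)$. Atoms to its right are within distance $1-w$. So (11) gives $F(y_j)=1$ for $j<n$.

Now take $x=\zeta w$ with $0\le\zeta\le\phi$. By (11), the atoms $y_0,\dots,y_{n-1}$ contribute
$$1-\gamma S(1+\phi-\zeta)+\gamma(1-\zeta).$$
The last term corrects for $y_0$, where the linear formula for the tent gives $-\gamma(1-\zeta)$ instead of 0. Adding the other two atoms, and using $y_n=\phi w$, we get
$$F(0)=1-\gamma S(1+\phi)+\gamma+(1-\gamma\phi)v_n+v_*=1$$
and
$$F(y_n)=1-\gamma S+\gamma(1-\phi)+v_n+(1-\phi)v_*=1-\gamma S\phi^2+\phi(1+\gamma-\gamma\phi)v_n=1.$$

*The bound $\Sigma\ge e$.* Adding the masses gives
$$\Sigma=S+v_n+v_*=\frac{S(1+\gamma)^2}{1+\gamma-\gamma\phi}-\gamma=\frac1{(1-w)^n(1-w\phi)}-\gamma.$$

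If $n\ge3$, then $w\le1/3$ and $nw\ge3/4$. Expanding the logarithms and using $nw+w\phi=1$,
$$\ln(\Sigma+\gamma)\ge1+\frac w2-\frac{w^2\phi(1-\phi)}2+\frac{nw^3}3\ge1+\frac w2+\frac{w^2}8.$$
Hence $\Sigma+\gamma\ge e(1+w/2+w^2/4)$. This is at least $e+\gamma$, because
$$(1/2+w/4)(1-w)\ge7/18>1/e.$$

If $n=2$, then $1/3<w\le1/2$ and $1-w\phi=2w$. The inequality $\Sigma\ge11/4$ is equivalent to $w(1-w)(11-7w)\le2$. On this interval $w^2\le(5w-1)/6$, so
$$w(1-w)(11-7w)\le\frac{w(59-73w)}6\le\frac{3481}{1752}<2.$$
Thus $\Sigma\ge11/4>e$. ∎

## Appendix B: Proof of Proposition 10

Let the arrival rate be $\lambda$ with probability $\alpha$ and 0 otherwise. Let $I^t$ indicate the first case. Set
$$\mathcal P_d=\frac1{\kappa\lambda T_s},\quad\mathcal P_e=2\mathcal P_d,\quad\mathcal P_{\rm switch}=1,\quad\mathcal P_{\rm static}=2\alpha^{1/d}.$$
As $\lambda\to\infty$, $\mathcal P_dN^t$ converges in $L^d$ to $\alpha/\kappa+I^t$. By the coupling used for Proposition 9, we may work with this limit.

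Since $x^d$ is superadditive, the cost of segment $t$ is at least
$$2^d\alpha\,a^t+2^dI^t(1-a^{t-1}).$$
Under a causal policy, $I^t$ is independent of $a^{t-1}$. Hence $C^*\ge2^d\alpha$.

A clairvoyant can choose $a^t=\max\{I^t,I^{t+1}\}$, so that it never wakes in a busy segment. As $\alpha\to0$, each ON segment costs at most $1+o(1)$, and such segments have frequency at most $2\alpha$. Each OFF segment costs $(2\alpha/\kappa)^d=o(\alpha)$. So $C^{\rm cl}\le2\alpha(1+o(1))$. ∎

## Appendix C: Proof of Part 1 of Theorem 12

Work at price 0. By Lemma 1,
$$C_0\triangleq\overline B+\sum_m(b_m+g_m)\le C^*.$$
Under the index policy, (4) is an equality for every OFF cell and every cell with score above $P$. At most $k$ cells remain. For each of them the slack in (4) is at most $P$, plus $s$ if the cell has just woken. If $r$ is the upper long-run rate of expected wake-ups, then
$$C_{\rm ind}\le C_0+kP+sr\le2C^*+sr. \tag{12}$$

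Put $\beta_m=\psi_m(0)=\mathbb E\min\{Y_m,s\}$. A cell that was ON has score at least $\beta_m$. Cells with $\beta_m>P$ therefore never sleep, and only cells with $\beta_m\le P$ can wake. Call a wake-up *large* if $Y_m^t\ge s$, and *small* otherwise.

A cell $m$ making a small wake-up has score $\omega_m^t<\beta_m\le P$. It is therefore among the $k$ highest scores, and exactly $k$ cells are ON in that segment. At least as many cells then go to sleep as wake up. Each cell $i$ that goes to sleep satisfies
$$\beta_i\le\omega_i^t\le\omega_m^t<\beta_m.$$

Consider the bounded potential
$$\Phi^t=\sum_ma_m^t\,\big|\{i:\beta_i>\beta_m\}\big|.$$
Pair each small wake-up with a distinct cell that goes to sleep in the same segment. Each pair lowers $\Phi$ by at least 1. A large wake-up raises it by at most $M-1$, and no other change raises it. Consequently,
$$sr\le M\sum_{m:\beta_m\le P}s\Pr(Y_m\ge s)\le M\sum_{m:\beta_m\le P}\beta_m.$$

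For these cells, $\psi_m(P-w_m)=P\ge\psi_m(0)$, so $P-w_m\ge0$. It follows that
$$b_m+g_m=\mathbb E\min\{Y_m,P-w_m+s\}\ge\beta_m.$$
Thus $sr\le MC_0\le MC^*$, and (12) gives the claim. ∎
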